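\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\fin}{f^{\mathrm{in}}}
\newcommand{\fout}{f^{\mathrm{out}}}

\begin{document}

\title{Context-Aware Online Routing and Scheduling for Adversarial Wireless Networks with Unknown Lossy Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an adversarial wireless network, traffic, connectivity and interference change arbitrarily, and a node may be cut off for any length of time. Stability in this model is known when the controller is told the exact rate of every link before it transmits. We ask whether it survives when transmissions fail at random and the success probability of each link is an unknown H\"older function of an observed context. The answer is yes. We develop a policy, called Context-aware Online Routing and Scheduling (CORS), from the hypercube counters that Qu et al.\ use to select clients in hierarchical federated learning. CORS keeps the expected backlog bounded, uniformly in time, in every subcritical multi-hop network with an oblivious adversary. It needs no knowledge of the load, the burstiness or the smoothness. When these are known, the part of the backlog due to learning is $\tilde O(\varepsilon^{-1-D/\alpha})$ per link, where $\varepsilon$ is the slack, $D$ the context dimension and $\alpha$ the H\"older exponent. We show that this order is optimal, and that no policy is stable if the adversary can react to the losses.
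\end{abstract}

\section{Introduction}\label{Sec:Intro}
A network controller is \emph{stable} if its queues stay bounded under every load that the network can carry. The Max-Weight policy \cite{tassiulas} is stable under stationary traffic and channels. Mobile networks are often far from stationary, which has led to models in which an adversary sets the arrivals and the feasible transmissions of each slot \cite{andrewszhang,ajs}. The only promise is that some offline schedule carries the traffic with a fraction $\varepsilon$ of its capacity to spare. Lim, Jung and Andrews \cite{lim} proved that Max-Weight is stable in such networks under arbitrary interference.

This theory assumes that a scheduled link delivers exactly the rate announced for it. A real link loses packets, with a probability that depends on distance, bandwidth and other side information in a way that has to be learned. Dai and Huang \cite{dai} describe adversarial network control with feedback after the decision as largely open. Their multi-hop result assumes that links do not interfere and that \emph{every} queue receives a fixed surplus of service in every time window. The second assumption excludes nodes that stay out of range for long. Our question is whether unknown lossy links can be stabilized with only the fractional slack of the adversarial model.

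Our starting point is the Context-aware Online Client Selection (COCS) policy of Qu et al.\ \cite{qu} for Hierarchical Federated Learning (HFL). There, links between clients and edge servers come and go, and each succeeds with an unknown probability that depends on its context. COCS cuts the context space into hypercubes, keeps a counter for each link and hypercube, and compares the counter with a threshold to decide whether an estimate can be trusted. The estimates are then passed to a combinatorial solver. This needs no distribution on the contexts or the feasible sets, which is exactly what an adversarial network requires.

COCS is designed for regret, and three obstacles separate it from stability. Firstly, exploration that grows with time can be triggered all at once, and the resulting backlog grows with time too. Secondly, random losses cause arbitrarily large excursions over an infinite horizon. When the schedule depends on the losses, a link may stop being served in the middle of one. Thirdly, data that is late on one hop misses its connection on the next, and that connection may not return. Our contributions are as follows:

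1) We design CORS and prove that it is stable in multi-hop networks with arbitrary interference and unknown lossy links (Theorem~\ref{The:free}). One policy works for all values of the slack, the burstiness and the H\"older parameters. With a $\delta$-approximate scheduling solver, it supports a fraction $\delta$ of the load. We know of no earlier stability result for this model.

2) For known parameters, we give an explicit bound on the expected backlog that does not depend on time (Theorem~\ref{The:tuned}). Its learning term is optimal up to logarithmic factors (Theorem~\ref{The:lower}).

3) We show that the adversary must be oblivious. Against one that observes the losses, every policy is unstable, even on a single known link (Theorem~\ref{The:reactive}).

Section~\ref{Sec:Related} reviews earlier work and Section~\ref{Sec:System} states the problem. Section~\ref{Sec:CORS} presents CORS and analyzes it for known parameters, and Section~\ref{Sec:Free} removes that knowledge. Section~\ref{Sec:Lower} gives the lower bounds and Section~\ref{Sec:Conclusion} concludes. All proofs are in the appendices.

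\section{Related Work}\label{Sec:Related}
Three lines of work are relevant: adversarial networks, learning in queues, and the techniques that we build on.

Adversarial queueing was introduced for wired networks \cite{borodin,aiello} and extended to changing topologies and rates in \cite{akk,andrewszhang,ajs,lim}. Andrews and Zhang \cite{andrewszhang} show that admissibility alone does not suffice for online stability when nonzero rates can be arbitrarily small, so we also impose a rate floor. Liang and Modiano \cite{liang} study finite-horizon tradeoffs between utility and backlog. All of these works reveal the rates before each decision.

Queueing bandits \cite{krishnasamy,freund} learn fixed service probabilities under stationary arrivals. Bae, Kang and Lee \cite{bae} add job contexts, and obtain $O(\log^2T)$ queue length regret in their adversarial setting. Unknown nonstationary rates are treated for single-hop systems in \cite{yang,huang} and for multi-hop networks in \cite{dai}, which is the closest work. It bounds the time average of the backlog, given a slowly varying reference policy with the surplus described above. We allow interference, an arbitrary reference schedule and unlimited disconnection, and we bound the expected backlog in every slot. In exchange, we assume that the mean capacity of a link is determined by its context, so neither model contains the other.

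The hypercube counters of \cite{qu} go back to \cite{tekin,chen}. Planning on virtual queues with inflated traffic follows \cite{bui}. Our planner is a known-rate routine that combines the exponential weights of \cite{awerbuch} with an induction over the longest queues in the manner of \cite{akk,ajs,lim}. We include its analysis only to be self-contained, and claim no contribution for known rates. Withholding samples to preserve independence is an idea of \cite{auer}. Our backlog-dependent multiplier adapts the regulators of \cite{wu}, whose rates increase from hop to hop along a fixed route, to a setting without fixed routes.

\section{System Model and Problem Formulation}\label{Sec:System}
\subsection{Network and Lossy Links}
The network is a directed multigraph $(V,E)$ without loops, in which some nodes are destinations. There is a queue $i=(v,d)$ for each node $v$ and destination $d\ne v$. Let $N$ be the number of queues, and let $\Delta\ge1$ bound the in-degree and out-degree of every node that holds a queue. Data is divisible and leaves the network at its destination. The backlog of queue $i$ after slot $t$ is $q_i(t)$, with $q_i(0)=0$. Slot $t$ has three steps:

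(i) The controller observes a family $\mathcal S_t\subseteq2^E$ of feasible link sets, closed under taking subsets, and a context $\phi_{t,e}\in[0,1]^D$ for each link $e$.

(ii) It activates a feasible set and loads each active link with one unit of data or padding. Link $e$ delivers the first $X_{t,e}\in[0,1]$ units of its load, and the rest remains at the sender. The controller observes $X_{t,e}$ for the active links only.

(iii) An amount $a_{t,i}\ge0$ of new data enters each queue $i$.

The adversary is \emph{oblivious}: it fixes all families, contexts and arrivals in advance. The capacities $X_{t,e}$ are independent, with means $p_{t,e}=p_e(\phi_{t,e})$. Bernoulli capacities model packet erasures. The functions $p_e$ are unknown.

\begin{assumption}\label{Ass:holder}
(H\"older Condition.) There are $L\ge0$ and $\alpha\in(0,1]$ such that $|p_e(\phi)-p_e(\phi')|\le L\|\phi-\phi'\|_\infty^\alpha$ for all $e$, $\phi$ and $\phi'$.
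\end{assumption}

The controller has a deterministic solver with a known ratio $\delta\in(0,1]$. Given nonnegative link weights, the solver returns a set in $\mathcal S_t$ with at least $\delta$ times the maximum weight.

\subsection{Admissible Traffic}
Let $H$ be a known bound on the length of routes. The value $H=|V|-1$ is always correct.

\begin{definition}\label{Def:adm}
(Admissibility.) Let $\varepsilon,\rho_0\in(0,1]$ and $b_0\ge0$. The network is $(\varepsilon,b_0,\rho_0)$-admissible if the following holds. There are sets $S_t^*\in\mathcal S_t$ with $p_{t,e}\ge\rho_0$ for all $e\in S_t^*$. The arrivals of each slot $t$ can be split into amounts $a_{t,P}$ on simple source-to-destination paths $P$ of at most $H$ links, such that for every link $e$ and every interval $I$ of slots,
\begin{equation}\label{Eq:adm}
\sum_{t\in I}\sum_{P\ni e}a_{t,P}\le\delta(1-\varepsilon)\sum_{t\in I:\,e\in S^*_t}p_{t,e}+b_0 .
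\end{equation}
\end{definition}
The sets and paths are hidden from the controller. Taking $I$ to be a single slot shows that $a_{t,i}\le\Delta(1+b_0)$.

\subsection{Problem Formulation}
We seek an online policy with $\sup_t\E[q_i(t)]<\infty$ for every queue $i$ of every admissible network.

For example, the HFL network of \cite{qu} has one queue per client and one link per client--server pair, and all links end at a common destination. The family $\mathcal S_t$ expresses coverage, server budgets and the single antenna of each client. A polynomial-time solver with $\delta=1/2$ exists \cite{chekuri}. If arrivals are the participation owed to a client, stability means that no client falls behind by more than a constant in expectation, however the clients move.

\section{Context-Aware Online Routing and Scheduling Policy}\label{Sec:CORS}
\subsection{Design Principles}
COCS gives priority to a link whose counter is below a threshold $K(t)\to\infty$. To see the difficulty, take one queue with arrivals $1/2$ per slot and a link of capacity $1$. Let a conflicting link of capacity $0$ first appear in slot $t_0$. Exploring it creates a backlog of about $K(t_0)/2$, and $t_0$ is arbitrary.

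CORS therefore uses a constant threshold and freezes an estimate once its counter reaches it. It plans on virtual queues, so that later losses do not affect the schedule. A small random share of the transmissions audits the frozen estimates, and the policy restarts if an error comes to light. Finally, each link is asked to carry slightly more than planned, by a margin that grows as the data moves towards shorter virtual queues. This lets late data catch up.

\subsection{The CORS Policy}
CORS runs in \emph{stages}. A stage has parameters $(\theta,b,\rho,h)$, where $1/\theta\ge24$ and $h\ge1$ are integers, $b\ge0$ and $\rho\in(0,1]$. They determine the learning constants
\begin{equation}\label{Eq:learnconst}
J=h^D,\qquad \Lambda=\ln\frac{10|E|J}{\theta^2\rho},\qquad \Lambda_j=\Lambda+j(D+1),\qquad K=\Big\lceil\frac{3\Lambda}{\theta^2\rho}\Big\rceil,
\end{equation}
and the planning constants
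\begin{equation}\label{Eq:planconst}
\eta=\frac{\theta}{H\Delta(b+1)},\qquad \lambda=e^{2\theta/H},\qquad \Gamma=\frac{4\Delta H^2}{\delta\rho\theta^2},\qquad Q=\frac{(N+1)\ln\Gamma}{\eta}.
\end{equation}
Algorithm~\ref{Alg:CORS} outlines a stage, whose phases are as follows.

\begin{algorithm}[t]
\caption{One stage of CORS.}\label{Alg:CORS}
\begin{algorithmic}[1]
\Require $\theta$, $b$, $\rho$, $h$.
\State Create the partition; clear all counters, audit sums, virtual queues and order lists;
\Repeat
\State Observe $\mathcal S_t$ and the contexts; compute the rates by Eq.~\eqref{Eq:estimate}; \Comment{\textit{Estimation}}
\State Call the solver and determine the virtual flows $f_e$; \Comment{\textit{Planning}}
\State Issue orders by Eq.~\eqref{Eq:order}; activate the links with $f_e>0$; \Comment{\textit{Transmission}}
\State Record exploration and audit outcomes; update the virtual queues; \Comment{\textit{Update}}
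\Until{an alarm is raised or a virtual backlog exceeds $Q$}
\end{algorithmic}
\end{algorithm}

\textbf{Initialization Phase:} Split $[0,1]^D$ into $J$ hypercubes of side $1/h$. Each \emph{pair} $(e,l)$ of a link and a hypercube has a counter $C_{e,l}=0$ and a sum $Y_{e,l}=0$. Each queue has a virtual backlog $x_i=0$, and each link has an empty first-in first-out list of \emph{orders}. Real data left over from earlier stages stays where it is.

\textbf{Estimation Phase:} For each link $e$, find the hypercube $l$ that contains $\phi_{t,e}$ and set
\begin{equation}\label{Eq:estimate}
\hat p_{t,e}=\min\Big\{1,\ \frac{(1+\theta)(Y_{e,l}+\Lambda/\theta)}{C_{e,l}}+\theta\rho\Big\},\qquad
r_{t,e}=(1-12\theta)\,\hat p_{t,e}\,\mathbf 1\{\hat p_{t,e}\ge\rho\},
\end{equation}
with $\hat p_{t,e}=1$ if $C_{e,l}=0$. Thus an under-explored pair is favored by an optimistic estimate, rather than by strict priority.

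\textbf{Planning Phase:} Let $w_i=e^{\eta(x_i-\Delta)}$ for each queue, and $w_{d,d}=0$ for each destination. For $e=(u,v)$, let
\begin{equation}\label{Eq:weight}
W_e=\max_{d\ne u}\,(w_{u,d}-\lambda^2w_{v,d})_+ ,
\end{equation}
attained at $d_e$. An empty maximum is $0$. We call $(u,d_e)$ the \emph{tail} and $(v,d_e)$ the \emph{head} of $e$. Let $S_t$ be the solver's answer for the weights $r_{t,e}W_e$. Set $f_e=r_{t,e}$ if $e\in S_t$, $W_e>0$ and the tail has virtual backlog at least $\Delta$. Otherwise set $f_e=0$.

\textbf{Transmission Phase:} Each link $e=(u,v)$ with $f_e>0$ appends to its list an order for destination $d_e$ of size
\begin{equation}\label{Eq:order}
o_{t,e}=\mu(x_{u,d_e})f_e,\qquad\text{where}\quad \mu(x)=1+\theta(1-x/Q)_+ .
\end{equation}
Note that $o_{t,e}\le(1-11\theta)\hat p_{t,e}$. Exactly these links are activated, and each activation is a \emph{play} of the corresponding pair. A link loads the first unit of its list, padded if the list is shorter. An order is filled with real data if its queue holds at least $\Delta$ real data at the start of the slot, and with padding otherwise. The delivered part is \emph{executed} and leaves the list.

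\textbf{Update Phase:} The first $K$ plays of a pair are \emph{exploration plays}. Each adds $1$ to $C_{e,l}$ and $X_{t,e}$ to $Y_{e,l}$. After that, the pair is \emph{frozen} with a fixed estimate $\hat p$. Its later plays are grouped into consecutive blocks of $1/\theta$ plays. In each block one position, drawn uniformly and independently, is an \emph{audit play}. The others are \emph{ordinary plays}.

For $j\ge0$, the hypercube $l$ splits into $2^{jD}$ equal subcubes of depth $j$. For each subcube $c$, let $T_{e,c}$ be the sum of $(1-7\theta)\hat p-X_{t,e}$ over the audit plays of $e$ with context in $c$. An \emph{alarm} is raised when $T_{e,c}>\Lambda_j/\theta$ for a subcube of some depth $j$.

Finally, $f_e$ units of virtual backlog move from the tail to the head of each link, or vanish if the head is the destination, and $a_{t,i}$ is added to $x_i$. If there is an alarm or some $x_i>Q$, the stage ends and a new one starts in the next slot.

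\subsection{Performance Analysis}\label{SubSec:analysis}
Fix an $(\varepsilon,b_0,\rho_0)$-admissible network that satisfies Assumption~\ref{Ass:holder}. A stage is \emph{valid} if
\begin{equation}\label{Eq:valid}
24\theta\le\varepsilon,\qquad b\ge b_0,\qquad\rho\le\rho_0,\qquad Lh^{-\alpha}\le\theta\rho .
\end{equation}
Consider a stage that starts after slot $s_0$. All probabilities concerning it are conditional on the history up to $s_0$.

The type of a play is decided before its outcome is seen. We may therefore draw exploration, audit and ordinary outcomes from three independent copies of the array $(X_{t,e})$, fresh for this stage. Let $\F_0$ be generated by the exploration copy. Let $\F_1$ also include the audit positions and the audit copy.

The \emph{extended run} is the stage with alarms ignored, so the actual stage is an initial segment of it. Its plays, estimates, virtual backlogs and orders are $\F_0$-measurable. The types of the plays and the actual end of the stage are $\F_1$-measurable. Hence, \emph{given $\F_1$, the ordinary outcomes are independent with means $p_{t,e}$}.

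\begin{lemma}\label{lemma:plan}
(Virtual backlog.) In a valid stage, all virtual backlogs remain at most $Q$ for as long as $\hat p_{t,e}\ge p_{t,e}$ holds for all links.
\end{lemma}
\noindent\textit{Proof.} See Appendix~\ref{App:plan}.\hfill$\Box$

\begin{lemma}\label{lemma:survive}
(Restarts.) A valid stage ends with probability at most $\theta^2$.
\end{lemma}
\noindent\textit{Proof.} See Appendix~\ref{App:survive}.\hfill$\Box$

Let $B_e(s)$ be the total size of the orders pending on link $e$ after slot $s$. The next lemma splits it into a learning part and a noise part. Because of the audits, it also covers invalid stages.

\begin{lemma}\label{lemma:orders}
(Pending orders.) In any stage, there is an $\F_1$-measurable $G_e\ge0$ such that, for every slot $s$ of the stage,
\[
B_e(s)\le G_e+R_e(s),\qquad R_e(s)\ge0,\qquad \Prob\{R_e(s)>z/\theta\mid\F_1\}\le e^{-z}\quad(z\ge0).
\]
Moreover, $\E[G_e]\le g$ for a finite $g$ that depends only on the stage parameters, $|E|$, $D$, $L$ and $\alpha$. For a valid stage, one can take $g=6J\Lambda\ln(K)/\theta$.
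\end{lemma}
\noindent\textit{Proof.} See Appendix~\ref{App:orders}.\hfill$\Box$

The multiplier $\mu$ turns this bound on links into a bound on queues. A queue is affected only by the links next to it, so the errors do not accumulate along routes.

\begin{lemma}\label{lemma:stage}
(Growth in one stage.) Fix $t>s_0$, and let $t'$ be the earlier of $t$ and the last slot of the stage. For every queue $i$,
\[
\E[q_i(t')-q_i(s_0)]\le\beta:=5Q+2\Delta(2+b_0)+2\Delta g .
\]
\end{lemma}
\noindent\textit{Proof.} See Appendix~\ref{App:stage}.\hfill$\Box$

\begin{theorem}\label{The:tuned}
(Backlog upper bound.) Run every stage of CORS with $\theta=1/\lceil24/\varepsilon\rceil$, $b=b_0$, $\rho=\rho_0$ and $h=\max\{1,\lceil(L/(\theta\rho))^{1/\alpha}\rceil\}$. Then, for every queue $i$ and every slot $t$,
\[
\E[q_i(t)]\le7Q+\frac{13\,\Delta J\Lambda\ln K}{\theta}.
\]
For fixed $D$ and $\alpha$, this is
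\[
\tilde O\bigg(\frac{NH\Delta(b_0+1)}{\varepsilon}+\frac{\Delta}{\varepsilon}\Big(\frac{L}{\rho_0\varepsilon}\Big)^{D/\alpha}\bigg),
\]
where the hidden logarithmic factors do not involve $t$.
\end{theorem}
\noindent\textit{Proof.} See Appendix~\ref{App:theorems}.\hfill$\Box$

The first term comes from planning and the second from learning. The two add, so the number of hypercubes is not multiplied by $N$, $H$ or $b_0$.

\subsection{Complexity Analysis}
Each slot takes one solver call and one pass over the links and destinations, apart from the audit sums. The proof of Theorem~\ref{The:tuned} needs only alarms of depth $0$. With the others omitted, CORS stores $O(N+|E|J)$ numbers besides the order lists, and this count does not grow with time. In Section~\ref{Sec:Free}, all depths are used. An alarm of depth $j$ needs more than $j$ audits, so only finitely many sums matter at any time, but the audit records must be kept.

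\section{CORS with Unknown Parameters}\label{Sec:Free}
Max-Weight needs no knowledge of the load, and we want the same of CORS. A wrong guess of the parameters can do harm in two ways. The plan may fall behind the arrivals, which makes a virtual queue overflow. Or the links may fall behind the plan, which raises an alarm. By Lemma~\ref{lemma:stage}, a wrong guess costs a bounded expected backlog, whether or not it is ever detected. It therefore suffices to make each guess more cautious than the last.

\begin{theorem}\label{The:free}
(Universal stability.) Run stage $k=1,2,\dots$ of CORS with $H=|V|-1$, $1/\theta=b=1/\rho=k+23$ and $h=2^k$. Suppose that the network is admissible for some $(\varepsilon,b_0,\rho_0)$ and satisfies Assumption~\ref{Ass:holder} for some $(L,\alpha)$. Then $\sup_t\E[q_i(t)]<\infty$ for every queue $i$. The bound depends only on these five parameters, $D$, $\delta$ and the graph.
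\end{theorem}
\noindent\textit{Proof.} See Appendix~\ref{App:theorems}.\hfill$\Box$

\section{Lower Bounds}\label{Sec:Lower}
In this section $\delta=1$, and policies may be randomized and may know all parameters. We first show that the learning term in Theorem~\ref{The:tuned} has the right order in $\varepsilon$, $\rho_0$ and $L$.

\begin{theorem}\label{The:lower}
(Cost of learning.) Let $\varepsilon\le1/8$, $\rho_0\le1/6$ and $L>0$. For every policy, there is an $(\varepsilon,0,\rho_0)$-admissible network with one queue and two links, satisfying Assumption~\ref{Ass:holder}, on which
\[
\sup_t\E[q(t)]\ge\frac{1}{1400\,\varepsilon}\Big(\frac{L}{16\rho_0\varepsilon}\Big)^{D/\alpha}.
\]
\end{theorem}
\noindent\textit{Proof.} See Appendix~\ref{App:lower}.\hfill$\Box$

With reliable links and a deterministic policy, an adversary gains nothing by watching the network. With lossy links, it gains enough to defeat every policy.

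\begin{theorem}\label{The:reactive}
(Reactive adversary.) Consider one queue and one link with known Bernoulli$(1/2)$ capacities. There is an adversary that observes past deliveries, is $(1/2,0,1/2)$-admissible on every sample path, and forces $\sup_t\E[q(t)]=\infty$ under every policy.
\end{theorem}
\noindent\textit{Proof.} See Appendix~\ref{App:lower}.\hfill$\Box$

\section{Conclusion}\label{Sec:Conclusion}
We showed that adversarial wireless networks can be stabilized when their links are lossy and unknown. The hypercube counters of COCS achieve this once their threshold is constant, their estimates are frozen and audited, and the plan is over-provisioned according to the virtual backlog. The resulting cost of learning is optimal up to logarithmic factors. Our analysis relies on independent losses and on the deterministic burst bound in Eq.~\eqref{Eq:adm}. Correlated losses, unbounded random bursts, and the best possible backlog under unknown parameters remain open.

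\appendices

\section{Proof of Lemma~\ref{lemma:plan}}\label{App:plan}
Number the slots of the stage from $1$, and consider only slots up to which the hypothesis holds. Put $\gamma=\theta/H\le1/24$, so that $\lambda=e^{2\gamma}$, and put $\kappa=\lambda^5$. We will use
\[
1-\lambda^{-1}\ge\gamma,\qquad\lambda^{-1}-\lambda^{-4}\ge2\gamma,\qquad\kappa^H=e^{10\theta}\le\frac1{1-12\theta}\le2 .
\]
Let $r^*_{t,e}=r_{t,e}\mathbf1\{e\in S_t^*\}$. For $e\in S^*_t$ we have $\hat p_{t,e}\ge p_{t,e}\ge\rho$, and so $r^*_{t,e}\ge(1-12\theta)p_{t,e}\ge\rho/2$. Since $1-\varepsilon\le(1-12\theta)^2$, Eq.~\eqref{Eq:adm} gives
\begin{equation}\label{Eq:adm2}
\sum_{t\in I}\sum_{P\ni e}a_{t,P}\le\delta(1-12\theta)\sum_{t\in I}r^*_{t,e}+b .
\end{equation}

\textit{Step 1: a reference flow.} In slot $t$, place $a_{t,P}$ tokens of type $P$ on every link of $P$. Each link $e$ then removes as many tokens as it can, up to $\delta(1-12\theta)r^*_{t,e}$. Let $c_{t,e,P}$ be the amount removed and $z_{t,e,P}$ the amount that remains. By Eq.~\eqref{Eq:adm2}, at most $b$ tokens remain on any link. Let $j(e,P)\in\{1,\dots,H\}$ be the position of $e$ on $P$, and define
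\[
f^*_{t,e,d}=\sum_{P\ni e,\ P\text{ ends at }d}\kappa^{j(e,P)}c_{t,e,P},\qquad\text{so that}\qquad\sum_df^*_{t,e,d}\le\delta r^*_{t,e}.
\]
For $i=(v,d)$, define
\[
Z_i(t)=\sum_P\Big(\kappa^{j(e^+,P)-1}z_{t,e^+,P}-\kappa^{j(e^-,P)}z_{t,e^-,P}\Big).
\]
The sum is over the paths to $d$ that contain $v$, and $e^+$, $e^-$ are the links of $P$ that leave and enter $v$. The second term is absent if $P$ starts at $v$. Clearly $Z_i(0)=0$ and $|Z_i(t)|\le2\Delta b$.

Fix a slot $t$. Let $\fin_i,\fout_i$ be the virtual flows into and out of $i$, and let $f^{*\mathrm{in}}_i,f^{*\mathrm{out}}_i$ be the reference flows. All four lie in $[0,\Delta]$. New tokens cancel in $Z_i$ unless their path starts at $v$. Hence $Z_i(t)-Z_i(t-1)=a_{t,i}-f^{*\mathrm{out}}_i/\kappa+f^{*\mathrm{in}}_i$, and $x_i-Z_i$ changes by
\[
y_i=\fin_i-\fout_i+f^{*\mathrm{out}}_i/\kappa-f^{*\mathrm{in}}_i,\qquad|y_i|\le2\Delta .
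\]
Let $\hat w_i(t)=e^{\eta(x_i(t)-Z_i(t)-\Delta)}$, and let $w_i$ be the weight used in slot $t$. Since $\eta(2\Delta b+2\Delta)=\ln\lambda$, both $\hat w_i(t-1)$ and $\hat w_i(t)$ lie in $[w_i/\lambda,\lambda w_i]$. By the mean value theorem,
\begin{equation}\label{Eq:onequeue}
\frac{\hat w_i(t)-\hat w_i(t-1)}{\eta}\le-\frac{w_i}{\lambda}\big(\fout_i-\lambda^2\fin_i\big)+\frac{w_i}{\lambda^4}\big(f^{*\mathrm{out}}_i-\lambda^3f^{*\mathrm{in}}_i\big).
\end{equation}

\textit{Step 2: a set of queues far above the others does not gain weight.} Let $\A$ be a nonempty set of queues, $m=\min_{i\in\A}w_i$ and $\xi=\Delta\sum_{i\notin\A}w_i$. We claim that
\begin{equation}\label{Eq:claim}
m\ge1\ \text{ and }\ \xi\le\tfrac12\delta\rho\gamma^2m\quad\Longrightarrow\quad\sum_{i\in\A}\hat w_i(t)\le\sum_{i\in\A}\hat w_i(t-1).
\end{equation}
Write $w^\A_i=w_i\mathbf1\{i\in\A\}$. Summed over $\A$, the right side of Eq.~\eqref{Eq:onequeue} equals $-F/\lambda+F^*/\lambda^4$, where
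\[
F=\sum_{e=(u,v)}f_e\big(w^\A_{u,d_e}-\lambda^2w^\A_{v,d_e}\big),\qquad
F^*=\sum_{e=(u,v)}\sum_df^*_{t,e,d}\big(w^\A_{u,d}-\lambda^3w^\A_{v,d}\big).
\]
Let $U=\delta\sum_er^*_{t,e}W_e$, and consider a link $e\in S_t$ with $W_e>0$. If its tail is in $\A$, then $m\ge1$ gives $f_e=r_{t,e}$, and its term in $F$ is at least $r_{t,e}W_e$. Otherwise its term is at least $-r_{t,e}\lambda^2w_{v,d_e}=r_{t,e}(W_e-w_{u,d_e})$. The solver's guarantee therefore yields $F\ge U-\xi$.

Each bracket in $F^*$ with $f^*_{t,e,d}>0$ is at most $W_e+\lambda^2(w_{v,d}-w^\A_{v,d})$. Hence $F^*\le U+\lambda^2\xi$, and
\begin{equation}\label{Eq:drift}
-F/\lambda+F^*/\lambda^4\le-2\gamma U+2\xi .
\end{equation}

Suppose that some term $(e,d)$ of $F^*$ is positive. Then $(u,d)\in\A$ and $r^*_{t,e}\ge\rho/2$. Also $\lambda^3w_{v,d}\le w_{u,d}$: this is immediate if $(v,d)\in\A$, and otherwise it follows from $w_{v,d}\le\xi\le\gamma^2m$. So $W_e\ge(1-\lambda^{-1})w_{u,d}\ge\gamma m$ and $U\ge\delta\rho\gamma m/2$. The right side of Eq.~\eqref{Eq:drift} is then at most $0$.

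If no term is positive, then $F^*\le0$. Virtual flow goes from larger to smaller weights, and all weights outside $\A$ are below $m$. So no flow enters $\A$ from outside, and $F\ge0$. This proves Eq.~\eqref{Eq:claim}.

\textit{Step 3: the potential.} Let $\tau_k=\Gamma^{N+1-k}$, and define
\[
\Psi(t)=\max_{\A}\Big(\sum_{i\in\A}\hat w_i(t)-\sum_{k=1}^{|\A|}\tau_k\Big),
\]
where the empty set is allowed. Then $\Psi\ge0$ and $\Psi(0)=0$. Suppose that a set $\A$ of size $k\ge1$ attains $\Psi(t)$. Removing one queue does not increase the value, so $\hat w_i(t)\ge\tau_k$ on $\A$ and $m\ge\tau_k/\lambda\ge1$. Adding all other queues does not increase it either, so $\sum_{i\notin\A}\hat w_i(t)\le\tau_k/(\Gamma-1)$. Therefore
\[
\xi\le\frac{\Delta\lambda^2m}{\Gamma-1}\le\frac{2\Delta m}{\Gamma}=\tfrac12\delta\rho\gamma^2m ,
\]
and Eq.~\eqref{Eq:claim} gives $\Psi(t)\le\Psi(t-1)$. By induction, $\Psi(t)=0$ for all $t$. Taking $\A=\{i\}$ gives $\hat w_i(t)\le\Gamma^N$, so $x_i(t)\le\Delta+2\Delta b+N\ln(\Gamma)/\eta\le Q$.\hfill$\Box$

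\section{Proof of Lemma~\ref{lemma:survive}}\label{App:survive}
We first record a standard maximal inequality.

\begin{lemma}\label{lemma:ville}
Let $X_1,X_2,\ldots\in[0,1]$ be adapted, with conditional means $p_1,p_2,\dots$. For $z\ge0$, each of the following events has probability at most $e^{-z}$:
\[
\exists n:\ \sum_{k\le n}X_k>(1+\theta)\Big(\sum_{k\le n}p_k+\frac z\theta\Big),\qquad\qquad
\exists n:\ \sum_{k\le n}\Big(\frac{p_k}{1+\theta}-X_k\Big)>\frac z\theta .
\]
\end{lemma}
\noindent\textit{Proof.} For every real $\nu$, the process $\exp(\nu\sum X_k-(e^\nu-1)\sum p_k)$ is a nonnegative supermartingale that starts at $1$. By Ville's inequality, it ever exceeds $e^z$ with probability at most $e^{-z}$. Take $\nu=\ln(1+\theta)$ and $\nu=-\theta$, and note that both $\ln(1+\theta)$ and $1-e^{-\theta}$ are at least $\theta/(1+\theta)$.\hfill$\Box$

Consider the extended run of a valid stage. Let $X_k$ and $p_k$ be the outcomes and means of the exploration plays of a pair $(e,l)$. Call the pair \emph{accurate} if neither event of Lemma~\ref{lemma:ville} occurs with $z=\Lambda$, and if every run of consecutive exploration plays satisfies
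\begin{equation}\label{Eq:runs}
\sum_k\Big(\frac{p_k}{1+\theta}-X_k\Big)\le\frac{\Lambda+\ln K}{\theta}.
\end{equation}
Accuracy is an $\F_0$-event. There are at most $K$ starting points for a run, so accuracy fails with probability at most $3e^{-\Lambda}$.

By Eq.~\eqref{Eq:valid}, $p_e$ varies by at most $\theta\rho$ on $l$. Let $p$ be any value of $p_e$ on $l$, and let $\hat p$ be the estimate of an accurate pair after $n\ge1$ samples. Eq.~\eqref{Eq:estimate} gives
\begin{equation}\label{Eq:accuracy}
p\le\hat p\le(1+\theta)^2(p+\theta\rho)+\frac{(1+\theta)(2+\theta)\Lambda}{\theta n}+\theta\rho\le(1+\theta)^2p+3\theta\rho+\frac{3\Lambda}{\theta n}.
\end{equation}
If all pairs are accurate, then Lemma~\ref{lemma:plan} applies, and no virtual backlog exceeds $Q$.

A pair is played only when $\hat p\ge\rho$. For $n=K$, the last term in Eq.~\eqref{Eq:accuracy} is at most $\theta\rho$. So a frozen accurate pair that is played has $(1-4\theta)\hat p\le(1+\theta)^2p$, which implies
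\begin{equation}\label{Eq:frozen}
p\ge(1-6\theta)\hat p\ge(1+\theta)(1-7\theta)\hat p .
\end{equation}
Condition on $\F_0$ and the audit positions. By Eq.~\eqref{Eq:frozen} and Lemma~\ref{lemma:ville}, a subcube of depth $j$ of an accurate pair ever raises an alarm with probability at most $e^{-\Lambda_j}$. Since $\sum_j2^{jD}e^{-\Lambda_j}\le2e^{-\Lambda}$, the stage ends with probability at most $5|E|Je^{-\Lambda}\le\theta^2$.\hfill$\Box$

\section{Proof of Lemma~\ref{lemma:orders}}\label{App:orders}
\textit{Step 1: decomposition.} Each play of $e$ changes $B_e$ to $(B_e+o_{t,e}-X_{t,e})_+$. Hence
\begin{equation}\label{Eq:lindley}
B_e(s)=\max_{s_0\le u\le s}\ \sum_{\text{plays of }e\text{ in }(u,s]}(o_{t,e}-X_{t,e}).
\end{equation}
Fix a pair $(e,l)$. Let $A_l\in[0,K]$ be the largest sum of $o_{t,e}-X_{t,e}$ over consecutive exploration plays of the pair in the extended run, the empty sum included. Call a play of the frozen pair \emph{weak} if $p_{t,e}<(1-9\theta)\hat p$. Let $n_l$ be the number of weak plays in the actual stage.

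Among any $n$ consecutive plays of the frozen pair, at most $\theta n+2$ are audits. So the number $n'$ of ordinary plays among them satisfies $(1-\theta)n\le n'+2$. Each order is at most $(1-11\theta)\hat p\le(1-\theta)\pi$, where $\pi=(1-9\theta)\hat p/(1+\theta)\le1$. The orders of these $n$ plays therefore total at most
\[
(n'+2)\pi\le2+n_l+\sum_{\text{ordinary plays}}\frac{p_{t,e}}{1+\theta}.
\]
Splitting the sum in Eq.~\eqref{Eq:lindley} by hypercube and dropping the audit outcomes gives $B_e(s)\le G_e+R_e(s)$, where
\[
G_e=\sum_l(A_l+2+n_l),\qquad
R_e(s)=\max_{s_0\le u\le s}\ \sum_{\text{ordinary plays of }e\text{ in }(u,s]}\Big(\frac{p_{t,e}}{1+\theta}-X_{t,e}\Big).
\]
The variable $G_e$ is $\F_1$-measurable. Given $\F_1$, the ordinary plays occur in fixed slots and have independent outcomes. We may thus apply Lemma~\ref{lemma:ville} to them in \emph{reverse} order, starting from $s$. This gives the tail bound on $R_e(s)$.

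\textit{Step 2: weak plays.} Let $j$ be the least integer $j\ge0$ with $L(2^jh)^{-\alpha}\le\theta\rho$. Condition on $\F_0$, which fixes the plays of the frozen pair in the extended run. If there are any, then $\hat p\ge\rho$. Let $\mathcal U$ be the set of subcubes of $l$ of depth $j$ that contain a point where $p_e<(1-9\theta)\hat p$. Every weak play has its context in one of them, and $p_e\le(1-8\theta)\hat p$ on all of them.

Let $m_k$ be the number of plays in block $k$ whose context lies in a subcube of $\mathcal U$. Let $I_k\in[-1,1]$ be the increment of $\sum_{c\in\mathcal U}T_{e,c}$ during that block. The $I_k$ are independent. Each play is an audit with probability $\theta$, so $\E[I_k\mid\F_0]\ge\theta m_k\cdot\theta\hat p\ge\theta^2\rho\,m_k$.

Let $k^*\le\infty$ be the first block in which a subcube of $\mathcal U$ raises an alarm. The actual stage contains no later block of this pair. For every $n$,
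\[
\sum_{k\le\min\{k^*,n\}}I_k\le\frac{2^{jD}\Lambda_j}{\theta}+1 .
\]
The event $\{k^*\ge k\}$ is independent of $I_k$. Taking expectations and letting $n\to\infty$, we get
\begin{equation}\label{Eq:weak}
\E[n_l\mid\F_0]\le\E\Big[\sum_{k\le k^*}m_k\Bigm|\F_0\Big]\le\frac{2^{jD+1}\Lambda_j}{\theta^3\rho}.
\end{equation}
In any stage we can therefore take $g=J\big(K+2+2^{jD+1}\Lambda_j/(\theta^3\rho)\big)$.

\textit{Step 3: valid stages.} Now $j=0$. Note that $\Lambda\ge1$ and $\ln K\ge7$. An accurate pair has $n_l=0$ by Eq.~\eqref{Eq:frozen}. For its exploration play after $n\ge1$ samples, Eq.~\eqref{Eq:accuracy} and $\hat p\ge\rho$ give
\[
o_{t,e}\le(1-11\theta)\hat p\le\frac{(1-3\theta)\hat p}{(1+\theta)^3}\le\frac{p_{t,e}}{1+\theta}+\frac{3\Lambda}{\theta n}.
\]
Its first order is at most $1$. Together with Eq.~\eqref{Eq:runs}, this yields
\[
A_l+2\le3+\frac{3\Lambda(1+\ln K)+\Lambda+\ln K}{\theta}\le\frac{5\Lambda\ln K}{\theta}.
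\]
For an inaccurate pair, Eq.~\eqref{Eq:weak} gives $\E[A_l+2+n_l\mid\F_0]\le K+2+2K/(3\theta)\le K/\theta$. This case has probability at most $3e^{-\Lambda}\le0.3\,\theta^2\rho$, and $K\le4\Lambda/(\theta^2\rho)$. It thus adds at most $1.2\,\Lambda/\theta$ to the expectation. Summing over the $J$ hypercubes gives $\E[G_e]\le6J\Lambda\ln(K)/\theta$.\hfill$\Box$

\section{Proof of Lemma~\ref{lemma:stage}}\label{App:stage}
Fix $i=(v,d)$, and let $E^-$ and $E^+$ be the sets of links that enter and leave $v$. For $s_0\le s\le t'$, let $a(s)$ be the arrivals to $i$ during $(s,t']$. Let $O_e(s)$ be the orders for destination $d$ issued on $e$ during $(s,t']$. Let $B_{e,d}(s)\le B_e(s)$ be the pending orders for $d$ after slot $s$, with $B_e(s_0)=R_e(s_0)=0$. Put $\sigma=\theta/Q$.

\textit{Step 1: outgoing orders exceed incoming ones.} Let $M(x)=\int_0^x\mu(z+\Delta)\,dz$, so that $0\le M(x)\le2x$. Suppose that in some slot $u$ the virtual backlog of $i$ goes from $x$ to $x'=x+\fin-\fout+a_{u,i}$. The function $\mu$ is nonincreasing and at least $1$, and $|\fin-\fout|\le\Delta$. Hence
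\[
M(x')-M(x)\ge a_{u,i}+\mu(x+2\Delta)\fin-\mu(x)\fout .
\]
The product $\mu(x)\fout$ is the total of the outgoing orders in this slot.

Consider an incoming flow whose tail has virtual backlog $y$. We have $y\le Q$, because the stage has not yet ended. Eq.~\eqref{Eq:weight} gives $y-x>2\ln(\lambda)/\eta\ge4\Delta$. Therefore
\[
\mu(x+2\Delta)\ge\mu(y)+2\Delta\theta/Q\ge(1+\sigma)\mu(y).
\]
Summing over the slots in $(s,t']$ gives
\begin{equation}\label{Eq:margin}
a(s)+(1+\sigma)\sum_{e\in E^-}O_e(s)-\sum_{e\in E^+}O_e(s)\le2x_i(t')\le2Q+2\Delta(2+b_0).
\end{equation}
The last step holds because $x_i$ rises by at most $\Delta+\Delta(1+b_0)$ in slot $t'$.

\textit{Step 2: real data.} The orders for $d$ executed on $e$ during $(s,t']$ total $O_e(s)+B_{e,d}(s)-B_{e,d}(t')$. Let $\mathrm{net}(s)$ be $a(s)$, plus these totals over $E^-$, minus these totals over $E^+$.

The real data that enters $i$ over links is at most the executed incoming orders. The real data that leaves equals the executed outgoing orders in each slot that starts with $q_i\ge\Delta$, and falls short of them by at most $\Delta$ in any other slot. Consider the last slot up to $t'$ that starts with $q_i<\Delta$, or the start of the stage if there is none. We obtain
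\[
q_i(t')\le q_i(s_0)+2\Delta+\max_{s_0\le s\le t'}\mathrm{net}(s).
\]
By Eq.~\eqref{Eq:margin},
\begin{equation}\label{Eq:net}
\max_s\mathrm{net}(s)\le2Q+2\Delta(2+b_0)+\sum_{e\in E^+}B_e(t')+\sum_{e\in E^-}\max_s\big(B_{e,d}(s)-\sigma O_e(s)\big).
\end{equation}

\textit{Step 3: expectations.} Condition on $\F_1$, which fixes $t'$ and all $O_e(s)$. Lemma~\ref{lemma:orders} gives
\[
\E[B_e(t')\mid\F_1]\le G_e+1/\theta,\qquad\E[e^{\theta R_e(s)/2}\mid\F_1]\le2 .
\]
For the last sum in Eq.~\eqref{Eq:net}, group the times $s$ by the value $n=\lfloor O_e(s)\rfloor$. Let $s^{(n)}$ be the earliest time in a nonempty group $n$. Less than one unit is ordered for $d$ between $s^{(n)}$ and any other time $s$ in the group, so $B_{e,d}(s)\le B_e(s^{(n)})+1$. By Jensen's inequality,
\begin{align*}
\E\Big[\max_s\big(B_{e,d}(s)-\sigma O_e(s)\big)\Bigm|\F_1\Big]
&\le G_e+1+\E\Big[\max_n\big(R_e(s^{(n)})-\sigma n\big)\Bigm|\F_1\Big]\\
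&\le G_e+1+\frac2\theta\ln\sum_{n\ge0}2e^{-\theta\sigma n/2}
\le G_e+1+\frac2\theta\ln\frac{6Q}{\theta^2}.
\end{align*}
Collecting the terms,
\[
\E[q_i(t')-q_i(s_0)]\le2Q+2\Delta(2+b_0)+2\Delta g+\Big(3\Delta+\frac\Delta\theta+\frac{2\Delta}\theta\ln\frac{6Q}{\theta^2}\Big).
\]
To bound the bracket, let $\omega=\theta Q/\Delta\ge2\ln\Gamma\ge15$. Since $6\Delta/\theta^3\le\Gamma^{3/2}$, we have $\ln(6Q/\theta^2)\le\frac32\ln\Gamma+\ln\omega\le\omega$. Also $3\Delta+\Delta/\theta\le Q$. So the bracket is at most $3Q$.\hfill$\Box$

\section{Proofs of Theorems~\ref{The:tuned} and~\ref{The:free}}\label{App:theorems}
Let $\beta_k$ be the bound of Lemma~\ref{lemma:stage} for stage $k$. It does not depend on $t$ or on when the stage starts. The backlog $q_i(t)$ is the sum of its increments over the stages that have started by slot $t$. Hence
\begin{equation}\label{Eq:sum}
\E[q_i(t)]\le\sum_{k\ge1}\beta_k\,\Prob\{\text{stage }k\text{ ever starts}\}.
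\end{equation}
A valid stage has $2\Delta(2+b_0)\le Q$, so its bound is at most $6Q+12\Delta J\Lambda\ln(K)/\theta$.

In Theorem~\ref{The:tuned}, every stage is valid. By Lemma~\ref{lemma:survive}, the probabilities in Eq.~\eqref{Eq:sum} sum to at most $1/(1-\theta^2)\le13/12$. The stated bound follows, and its order is read from Eqs.~\eqref{Eq:learnconst} and~\eqref{Eq:planconst}.

In Theorem~\ref{The:free}, we have $L2^{-k\alpha}(k+23)^2\to0$. So all stages from some $k_0=k_0(\varepsilon,b_0,\rho_0,L,\alpha)$ onward are valid. The finitely many earlier $\beta_k$ are finite by Lemma~\ref{lemma:orders}. For $k\ge k_0$, the bound $\beta_k$ is at most $2^{kD}$ times a polynomial in $k$. By Lemma~\ref{lemma:survive}, stage $k$ starts with probability at most $\prod_{n=k_0}^{k-1}(n+23)^{-2}$. This product decays faster than any exponential, so the series in Eq.~\eqref{Eq:sum} converges.\hfill$\Box$

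\section{Proofs of Theorems~\ref{The:lower} and~\ref{The:reactive}}\label{App:lower}
\textit{Proof of Theorem~\ref{The:lower}.} Two parallel links join the source to the destination, and at most one may be active. Let $\phi_1,\dots,\phi_m$ be a grid in $[0,1]^D$ with spacing $(16\rho_0\varepsilon/L)^{1/\alpha}$, so that $m\ge(L/(16\rho_0\varepsilon))^{D/\alpha}$. Draw independent uniform signs $\zeta_1,\dots,\zeta_m$, and set
\[
p_1(\phi_k)=2\rho_0(1+4\varepsilon\zeta_k),\qquad p_2(\phi_k)=2\rho_0(1-4\varepsilon\zeta_k).
\]
These values lie in $[\rho_0,1/2]$ and satisfy the H\"older condition on the grid. The formula $p_e(\phi)=\min\{1,\min_k(p_e(\phi_k)+L\|\phi-\phi_k\|^\alpha_\infty)\}$ extends them to functions that satisfy Assumption~\ref{Ass:holder}. The capacities are Bernoulli.

Both links see the context $\phi_1$ for $n=\lceil1/(4096\rho_0\varepsilon^2)\rceil$ slots, then $\phi_2$ for $n$ slots, and so on. In each of these $mn$ slots, $2\rho_0(1-\varepsilon)(1+4\varepsilon)\ge2\rho_0(1+2.5\varepsilon)$ units arrive, and nothing arrives afterwards. Using the better link in every slot shows that the network is $(\varepsilon,0,\rho_0)$-admissible.

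Before any decision at context $\phi_k$, the policy has seen at most $n-1$ outcomes that depend on $\zeta_k$. For each of them, the relative entropy between the two signs is at most $(16\rho_0\varepsilon)^2/(\rho_0/2)=512\rho_0\varepsilon^2$. By the chain rule and Pinsker's inequality, the two laws of the history are within total variation distance $1/4$. So the probability of activating the better link exceeds that of activating the worse one by at most $1/4$.

The expected delivery is thus at most $2\rho_0(1+\varepsilon)$ per slot. Averaged over the signs,
\[
\E[q(mn)]\ge3\rho_0\varepsilon\,mn\ge\frac{m}{1400\,\varepsilon}.
\]
Some fixed choice of signs does at least as badly.\hfill$\Box$

\medskip
\textit{Proof of Theorem~\ref{The:reactive}.} In an \emph{on} slot, the link is available and $1/4$ unit arrives. In an \emph{off} slot, the link is unavailable and nothing arrives. Every sequence of on and off slots is $(1/2,0,1/2)$-admissible.

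Split time into periods, where period $n$ has $n2^n$ slots. The adversary starts each period with on slots. Once $n$ consecutive slots of period $n$ have passed without a delivery, it uses off slots until the period ends. The backlog is then at least $n/4$ at the end of the period.

Whatever the policy does, each slot has no delivery with conditional probability at least $1/2$. Such a run therefore occurs with probability at least $1-(1-2^{-n})^{2^n}\ge1/2$. The expected backlog at the end of period $n$ is at least $n/8$, which is unbounded.\hfill$\Box$

\end{document}
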